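# An exact characterization of lower bounding scenario trees for multistage stochastic convex programs

Claude

*Autonomous unpublished manuscript*

Bounding methods replace the data of a multistage stochastic program by a scenario tree whose optimal value is known to lie below the true one. In this paper, we determine which trees have this property. We consider convex programs with bounded decisions, in any number of variables, whose linking constraints and linear costs depend affinely on integrable data. One data process gives a lower bound for another in every such program exactly when the two have a causal coupling with certain conditional mean properties. This is the zero case of an exact formula for the worst-case error, which for two finite trees is a linear program. For random transition matrices, we show that conditional means give lower bounds for all partitions only under serial independence. We then show that bounded dependent data with continuous, nondegenerate conditional laws nevertheless admit an increasing sequence of lower bounding trees. Decomposition cuts carry over along this sequence, and the optimal values converge even without complete recourse.

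**Keywords:** Bounds, causal coupling, convex order, decomposition, scenario trees, stochastic programming.

## 1 Introduction

Multistage stochastic programs are usually solved on a scenario tree that only approximates the random data. The result is much more useful when the optimal value on the tree is guaranteed to lie below the true one. Birge and Rosa [4] obtained such a guarantee for convex programs with random transition matrices, such as uncertain returns on investment. They replaced the data by conditional means over a partition and observed that the cuts of nested decomposition survive when the partition is refined. Their argument requires independence from period to period. It leaves open whether independence is needed, what could replace conditional means without it, and, more basically, which trees give lower bounds at all.

We answer these questions for convex programs with bounded decisions in which right-hand sides, transition matrices, recourse matrices and cost vectors are affine in integrable data. As with the classical bounds, we ask for validity in every such program, whatever its number of variables. Section 2 gives the model and three lemmas. In section 3, we find the exact worst-case error caused by substituting one data process for another in a suitably normalized program. Setting this error to zero gives a necessary and sufficient condition for a bound. For two finite trees, linear programming either verifies the condition or produces a program in which the bound fails.

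Sections 4 and 5 treat random transition matrices. We show in section 4 that every lower bounding tree also supplies valid cuts. We determine when a conditional mean tree built by hyperplane splits is a lower bound, and find that this holds for all such trees only under serial independence. We also characterize the processes that have any finite lower bounding tree. Serially correlated Gaussian data have none.

In section 5, we show that the refinement scheme of [4] can nevertheless be extended to dependent data, using trees of a different kind. The data must be bounded, with continuous and nondegenerate conditional laws. This covers vector autoregressions whose innovations are bounded and have a density. The result is an existence theorem and does not bound the size of the trees.

## 2 Comparison of data processes for stochastic convex programming

Many sufficient conditions for bounds are known. Birge and Wets [5] developed approximations by conditional means and extreme points, while Birge [3] and Wright [22] derived bounds by aggregation. Frauendorfer [8] constructed barycentric trees for random right-hand sides and costs. Kuhn [12] expressed the underlying conditions through conditional expectations; for these two kinds of data, the sufficiency part of our theorem 2 is essentially his argument. Maggioni and Pflug [15] used stochastic dominance. A recent survey is [21].

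A second line of work bounds the error by a distance between processes. It includes the filtration distance of Heitsch, Römisch and Strugarek [11] and the nested distance of Pflug and Pichler [17–19]. Causal couplings and their dual multipliers were studied by Lassalle [13] and Backhoff et al. [2]. Acciaio et al. [1] used them to compare optimal values.

Converse results are known for a single random period, through the theorem of Strassen [20] and its quantitative form by Gozlan et al. [9]. They are also known for the comparison of information, through Blackwell [6], Le Cam [14] and, for sequential experiments, Greenshtein [10]. Our proof follows the separation pattern of these results. The additional step is to turn a separating functional into a multistage linear program in which each kind of data occupies its prescribed position. We know of no earlier converse for multistage programs.

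A *data process* $\xi$ consists of a closed subset $\Omega$ of a product $\Omega_1\times\cdots\times\Omega_T$ of Polish spaces, a Borel probability $P$ on $\Omega$, and integrable random vectors
$$\xi_t=(h_t,c_t,a_t,q_t),\qquad t=1,\dots,T.$$
The vector $\xi_t$ is measurable with respect to the $\sigma$-field $F_t$ generated by the history $\omega^t=(\omega_1,\dots,\omega_t)$, and $F_0$ is trivial. The four blocks lie in fixed finite-dimensional normed spaces, any of which may be $\{0\}$. We write $\|\xi_t\|=|h_t|+|c_t|+|a_t|+|q_t|$. A *scenario tree* is a process with finitely many scenarios $\omega$, each of positive probability. Its nodes are the histories.

The programs have the form
$$
\begin{aligned}
\text{minimize}\quad & E\Big[f_0(x_0)+\sum_{t=1}^T\big(f_t(x_t)+K_t(q_t)\cdot x_t+\psi_t(r_t)\big)\Big]\\
\text{where}\quad & r_t=A_t(a_t)x_t-C_t(c_t)x_{t-1}-b_t(h_t).
\end{aligned}\tag{SP}
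$$
We make the following assumptions.

- The minimum is over *policies*, that is, sequences of $F_t$-measurable decisions $x_t\in X_t$.
- The set $X_t\subset R^{n_t}$ is nonempty, compact and convex, and $f_t$ is convex and continuous on $X_t$.
- The maps $K_t,A_t,C_t,b_t$ are deterministic and affine.
- The penalty is $\psi_t(r)=\sup\{y\cdot r:y\in Y_t\}$ for a nonempty closed convex set $Y_t$ of prices.

When $Y_t$ is the nonnegative orthant, the penalty imposes $r_t\le0$ almost surely. Nonlinear constraints within a period are included in $X_t$. Thus (SP) contains the bounded model of [4], with the random matrix entries as data, and recourse may be incomplete. The optimal value is denoted by $v(\xi)\in(-\infty,+\infty]$.

A program is *normalized* if every $Y_t$ is compact and the four functions
$$h\mapsto y\cdot b_t(h),\qquad c\mapsto y\cdot C_t(c)x_{t-1},\qquad a\mapsto y\cdot A_t(a)x_t,\qquad q\mapsto K_t(q)\cdot x_t$$
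are 1-Lipschitz for all $y\in Y_t$, $x_{t-1}\in X_{t-1}$ and $x_t\in X_t$. Any program with compact price sets becomes normalized when its objective is divided by a large constant. A program is *linear* if all $X_t$ and $Y_t$ are polytopes and all $f_t$ are linear.

Let $\xi'$ be a second process, with $\Omega',P',F'_t$ and the same data spaces. We call $\xi'$ a *lower bound* for $\xi$, and write $\xi'\preceq\xi$, if $v(\xi')\le v(\xi)$ for every program (SP).

A *coupling* is a probability $\pi$ on $\Omega\times\Omega'$ with marginals $P$ and $P'$. It is *causal* if
$$F_{t-1}\text{ and }F'_t\text{ are conditionally independent given }F'_{t-1},\qquad t=1,\dots,T.\tag{1}$$
In words, the past of $\xi$ does not help to predict the next step of $\xi'$. The product coupling is causal. For any coupling, let
$$
\begin{aligned}
\delta h_t&=E[h'_t-h_t\mid F'_t], & \delta c_t&=E[c'_t-c_t\mid F_{t-1}\vee F'_t],\\
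\delta a_t&=a'_t-a_t, & \delta q_t&=E[q'_t-q_t\mid F_t],
\end{aligned}
$$
and define the *defect*
$$D(\pi)=\sum_{t=1}^TE\big[|\delta h_t|+|\delta c_t|+|\delta a_t|+|\delta q_t|\big],\qquad D(\xi',\xi)=\inf_{\pi\text{ causal}}D(\pi).\tag{2}$$

We will show that $D(\xi',\xi)$ is exactly the worst-case error. The first lemma gives one inequality.

**Lemma 1**

Let $\pi$ be causal. Then $v(\xi')\le v(\xi)+D(\pi)$ for every normalized program. If $D(\pi)=0$, then $\xi'\preceq\xi$.

*Proof*

Given a policy $x$ for $\xi$, let $x'_t=E[x_t\mid F'_t]$. This is a policy for $\xi'$, and $Ef_t(x'_t)\le Ef_t(x_t)$. Write a superscript $0$ for the linear part of an affine map. Since $q'_t$ is $F'_t$-measurable and $x_t$ is $F_t$-measurable,
$$E[K_t(q'_t)\cdot x'_t]=E[K_t(q'_t)\cdot x_t]=E[K_t(q_t)\cdot x_t]+E[K^0_t(\delta q_t)\cdot x_t].$$

By (1), $x'_{t-1}=E[x_{t-1}\mid F'_t]$. The residual of $x'$ is therefore
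$$r'_t=E[r_t+e_t\mid F'_t],\qquad e_t=A^0_t(\delta a_t)x_t-C^0_t(\delta c_t)x_{t-1}-b^0_t(\delta h_t).$$
For the middle term of $e_t$, we have conditioned first on $F_{t-1}\vee F'_t$, for which $x_{t-1}$ is measurable. Since $\psi_t$ is sublinear and lower semicontinuous, Jensen's inequality gives $E\psi_t(r'_t)\le E\psi_t(r_t)+E\psi_t(e_t)$.

In a normalized program, $\psi_t(e_t)\le|\delta a_t|+|\delta c_t|+|\delta h_t|$ and $K^0_t(\delta q_t)\cdot x_t\le|\delta q_t|$. If $D(\pi)=0$, both error terms vanish in any program. □

For the reverse inequality, we dualize (2). Take finite partitions $I_t\subset F_t$ of $\Omega$ and $J_t\subset F'_t$ of $\Omega'$, for $t=0,\dots,T$, each refining the one before. Let $i_t$ and $j_t$ be the cells containing $\omega$ and $\omega'$. For $t\ge1$, $i^-\in I_{t-1}$, $i\in I_t$ and $j\in J_t$, take

- vectors $\alpha_t(j)$, $\gamma_t(i^-,j)$, $\beta_t(i,j)$ and $\kappa_t(i)$ of dual norm at most one;
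- bounded $F'_t$-measurable functions $m_t(i^-,\cdot)$ on $\Omega'$ with $E[m_t(i^-,\cdot)\mid F'_{t-1}]=0$.

For probability vectors $p^-$ on $I_{t-1}$ and $p$ on $I_t$, define a linear functional of $\zeta=(h,c,a,q)$ by
$$L_t(p^-,p,j)[\zeta]=\alpha_t(j)\cdot h+\sum_{i\in I_{t-1}}p^-(i)\gamma_t(i,j)\cdot c+\sum_{i\in I_t}p(i)\big(\beta_t(i,j)\cdot a+\kappa_t(i)\cdot q\big).$$
Its absolute value is at most $\|\zeta\|$. Identifying a cell with the corresponding unit vector, we call
$$G(\omega,\omega')=\sum_{t=1}^T\big(m_t(i_{t-1},\omega')+L_t(i_{t-1},i_t,j_t)[\xi'_t-\xi_t]\big)\tag{3}$$
a *certificate*. A certificate can also be written over any finer partitions, so the certificates form a convex set.

**Lemma 2**

The infimum in (2) is attained, and $D(\xi',\xi)=\sup_G\min_\pi E_\pi G$, where $G$ ranges over certificates and $\pi$ over all couplings.

*Proof*

Fix a coupling. If it is causal, the terms $m_t$ have mean zero. If it is not, then for some $t$ and $U\in F_{t-1}$ the function
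$$g=\pi(U\mid F'_t)-\pi(U\mid F'_{t-1})$$
is nonzero, and $E[1_Ug]=E[g^2]>0$. Multiples of $1_Ug$ are admissible choices of $m_t$, so $\sup_GE_\pi G=+\infty$.

Next, $E|\delta c_t|$ is the supremum of $E[\gamma\cdot(c'_t-c_t)]$ over $F_{t-1}\vee F'_t$-measurable $\gamma$ in the dual unit ball. Finite unions of rectangles form an algebra generating this $\sigma$-field. We may thus restrict $\gamma$ to functions that are constant on products of cells of finite partitions. The other three blocks are treated in the same way. Hence $\sup_GE_\pi G=D(\pi)$ for causal $\pi$.

The couplings form a convex set that is compact under weak convergence. A certificate is a finite sum of products $u(\omega)u'(\omega')$ with one factor bounded and the other integrable. Approximate the integrable factor, and then the bounded one, in $L^1$ by bounded continuous functions. Since the marginals are fixed, the error in the integral is uniform in $\pi$. Thus $E_\pi G$ is continuous in $\pi$.

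The minimax theorem [7] allows minimum and supremum to be exchanged for a function that is affine in each of two arguments ranging over convex sets, and continuous in the minimizing argument on a compact set. This gives the formula. The minimum is attained because $\sup_GE_\pi G$ is lower semicontinuous. □

The next lemma realizes a certificate as a stochastic program.

**Lemma 3**

For every certificate $G$ and every $\varepsilon>0$, there is a normalized linear program with
$$v(\xi')-v(\xi)\ge\min_\pi E_\pi G-2\varepsilon.$$

*Proof*

Approximate $\xi_t$, $\xi'_t$ and the finitely many functions $m_t(i,\cdot)$ in $L^1$ by simple functions with the same measurability. After refining the partitions, we may write these as $\bar\xi_t(i_t)$, $\bar\xi'_t(j_t)$ and $\bar m_t(i,j_t)$. Choose them so that the errors
$$e=\sum_t\|\xi_t-\bar\xi_t\|,\qquad e'=\sum_t\Big(\|\xi'_t-\bar\xi'_t\|+\max_i|m_t(i,\cdot)-\bar m_t(i,j_t)|\Big)$$
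satisfy $Ee+Ee'\le\varepsilon$. Substituting them in (3) gives a function $\bar G(i_T,j_T)$ with $|G-\bar G|\le e+e'$.

Every coupling of the laws of $i_T$ and $j_T$ extends to a coupling of $P$ and $P'$. Duality for the finite transportation problem therefore gives vectors $\varphi$ and $\varphi'$ with
$$\varphi'(j)-\varphi(i)\le\bar G(i,j)\quad\text{for all }i,j,\qquad E\varphi'(j_T)-E\varphi(i_T)=\min_\pi E_\pi\bar G.\tag{4}$$

We now construct the program. The decision is $x_t=(p_t,z_t)$, where $p_t$ is a probability vector on $I_t$ and $z_t\in R^{J_t}$. We fix $z_0=0$ and $z_T=-\varphi'$, and restrict the other $z_t$ to a large box. Let $j^-$ be the cell of $J_{t-1}$ containing $j\in J_t$. Period 0 has no cost. When the data in period $t\ge1$ take the value $\zeta$, the cost is
$$\max_{j\in J_t}\Big\{z_{t-1}(j^-)-z_t(j)-\sum_{i\in I_{t-1}}p_{t-1}(i)\bar m_t(i,j)+L_t(p_{t-1},p_t,j)[\zeta-\bar\xi'_t(j)]\Big\}.\tag{5}$$
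The term containing the block $q$ of $\zeta$ does not depend on $j$, and it serves as $K_t(q)\cdot x_t$. The remaining terms form $r_t$, with $Y_t$ the unit simplex. The block $h$ appears alone, $c$ multiplies $p_{t-1}$, and $a$ multiplies $p_t$. This is a normalized linear program of the form (SP).

Consider any policy for $\xi'$, and bound (5) below by choosing $j=j_t$. The terms $z_t$ telescope, so the total cost is at least
$$\varphi'(j_T)-\sum_t\sum_ip_{t-1}(i)m_t(i,\omega')-e'.$$
The double sum has mean zero because $p_{t-1}$ is $F'_{t-1}$-measurable. Thus $v(\xi')\ge E\varphi'(j_T)-Ee'$.

For $\xi$, let $p_t$ be the unit vector of $i_t$ and, for $1\le t<T$, let
$$z_t(j)=z_{t-1}(j^-)-\bar m_t(i_{t-1},j)-L_t(i_{t-1},i_t,j)[\bar\xi'_t(j)-\bar\xi_t(i_t)].$$
These vectors take finitely many values, and we choose the box to contain them. The cost in period $t<T$ is at most $\|\xi_t-\bar\xi_t\|$. By (4), the cost in period $T$ is at most
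$$\max_j\{\varphi'(j)-\bar G(i_T,j)\}+\|\xi_T-\bar\xi_T\|\le\varphi(i_T)+\|\xi_T-\bar\xi_T\|.$$
Thus $v(\xi)\le E\varphi(i_T)+Ee$. Subtracting and using (4),
$$v(\xi')-v(\xi)\ge\min_\pi E_\pi\bar G-\varepsilon\ge\min_\pi E_\pi G-2\varepsilon.\qquad□$$

## 3 Characterization of bounds

The three lemmas give the main result.

**Theorem 1**

For any two data processes,
$$\sup\{v(\xi')-v(\xi):\text{normalized programs}\}=\min_{\pi\text{ causal}}D(\pi).$$
The supremum is unchanged if it is restricted to normalized linear programs.

*Proof*

Lemma 1 bounds the supremum above by $D(\xi',\xi)$. Lemmas 2 and 3 show that linear programs approach this value and that the minimum is attained. □

**Theorem 2**

The following are equivalent.

(a) $\xi'\preceq\xi$.

(b) $v(\xi')\le v(\xi)$ for every normalized linear program.

(c) There is a causal coupling under which, almost surely and for every $t$,
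$$E[h_t\mid F'_t]=h'_t,\qquad E[c_t\mid F_{t-1}\vee F'_t]=c'_t,\qquad a_t=a'_t,\qquad E[q'_t\mid F_t]=q_t.$$

*Proof*

Clearly (a) implies (b). By theorem 1, (b) gives a causal coupling of defect zero, which is (c). By lemma 1, (c) implies (a). □

Each position of the data thus has its own rule. A lower bound must average right-hand sides and spread out costs. It must average transition matrices even after the true past is known. It cannot alter recourse matrices, so no tree is a lower bound unless their laws have finite support. Exchanging $\xi$ and $\xi'$ characterizes upper bounds.

By Jensen's inequality, $D(\xi',\xi)$ is at most the nested distance with cost $\sum_t\|\xi_t-\xi'_t\|$. Theorem 1 says that no smaller error bound holds for all normalized programs.

The test programs (5) are of a familiar kind. If the data are bounded, the maximum can be replaced by a bounded slack variable, giving an ordinary multistage linear program with relatively complete recourse. Moreover, $p_t$ enters only through its weighted sums of $\bar m$, $\gamma$, $\beta$ and $\kappa$, which can be used as variables in its place. If $\xi'$ is a tree with $n$ nodes and the data have dimension $d$, then $O(dn)$ variables per period suffice in (b), whatever $\xi$ may be.

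**Corollary 1**

Let $\xi$ and $\xi'$ be explicitly given scenario trees with rational data and probabilities, and let the norms be $\ell_1$ norms. In polynomial time, one can compute $D(\xi',\xi)$, an optimal coupling, and a normalized linear program with $v(\xi')-v(\xi)=D(\xi',\xi)$.

*Proof*

Condition (1) consists of the linear equations $\pi(i,j)=P'(j\mid j^-)\pi(i,j^-)$, for nodes $i$ of $\xi$ in period $t-1$ and $j$ of $\xi'$ in period $t$. The defect is a sum of $\ell_1$ norms of linear functions of $\pi$. Hence (2) is a linear program of polynomial size.

Now take the nodes as the cells in (3). Maximizing $E\varphi'-E\varphi$ over $\varphi$, $\varphi'$ and the coefficients of $G$, subject to $\varphi'-\varphi\le G$, is also a linear program of polynomial size. By lemma 2 and transportation duality, its value is $D(\xi',\xi)$. The construction in lemma 3, applied to an optimal solution with $e=e'=0$, gives the required program. □

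## 4 Cuts and conditional means

From here on, as in [4], only the transition matrices are random, and we write $\xi_t=c_t\in R^d$. The same data may also enter the right-hand sides, through a state variable fixed at one. By theorem 2, $\xi'\preceq\xi$ exactly when some causal coupling satisfies
$$E[\xi_t\mid F_{t-1}\vee F'_t]=\xi'_t,\qquad t=1,\dots,T.\tag{6}$$
A lower bounding tree is therefore a hidden state model of the data. The tree evolves on its own, and the true data equal its values plus martingale difference noise.

We first show that an inequality between optimal values forces an inequality between recourse functions. Let $\xi'$ be a tree. Put $V_j=0$ at its leaves. For a node $j$ in period $t<T$ with children $k$, let
$$V_j(x)=\sum_kP'(k\mid j)R_k(x),$$
$$R_k(x)=\min_{y\in X_{t+1}}\big\{f_{t+1}(y)+\psi_{t+1}\big(A_{t+1}y-C_{t+1}(\xi'(k))x-b_{t+1}\big)+V_k(y)\big\}.$$
Here the deterministic linear cost has been absorbed in $f_{t+1}$. These functions are convex, lower semicontinuous and bounded below.

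**Theorem 3**

Suppose that $\xi'\preceq\xi$ and that $\xi'$ is a tree. There are $F_t$-measurable probability vectors $\lambda_t$ on its period $t$ nodes, not depending on the program, with the following property. For every program and every policy $x$ for $\xi$, the cost $\Gamma_t$ incurred after period $t$ satisfies
$$\sum_j\lambda_t(j)V_j(x_t)\le E[\Gamma_t\mid F_t]\quad\text{almost surely},$$
where $0\cdot\infty=0$.

*Proof*

Take a causal coupling satisfying (6), and let $j_t$ be the node of $\omega'$ in period $t$. We show by backward induction that
$$V_{j_t}(x_t)\le E[\Gamma_t\mid F_t\vee F'_t].\tag{7}$$
This is trivial for $t=T$. Assume it for $t+1$, and put $\mathcal G=F_t\vee F'_{t+1}$ and $y=E[x_{t+1}\mid\mathcal G]$. By (6),
$$E[r_{t+1}\mid\mathcal G]=A_{t+1}y-C_{t+1}(\xi'_{t+1})x_t-b_{t+1}.$$
Jensen's inequality and the induction hypothesis give
$$R_{j_{t+1}}(x_t)\le E\big[f_{t+1}(x_{t+1})+\psi_{t+1}(r_{t+1})+V_{j_{t+1}}(x_{t+1})\mid\mathcal G\big]\le E[\Gamma_t\mid\mathcal G].$$
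By (1), the conditional law of $j_{t+1}$ given $F_t\vee F'_t$ is $P'(\cdot\mid j_t)$. Conditioning on this $\sigma$-field proves (7). Finally, condition (7) on $F_t$ and set $\lambda_t(j)=\pi(j_t=j\mid F_t)$. □

Optimality cuts for $\xi'$, averaged with the weights $\lambda_t$, are thus valid for $\xi$. A feasibility cut at node $j$ is valid wherever $\lambda_t(j)>0$. In particular, when one tree is a lower bound for another, decomposition on the second can start from the cuts of the first.

We turn to conditional means. A *conditional mean tree* is built as follows. Its nodes are events, and the root is $\Omega$. For each node $j$ in period $t-1$, divide $R^d$ into finitely many cells by repeatedly splitting a cell with a hyperplane that has probability zero under the law of $\xi_t$. The children of $j$ are the events $k=j\cap\{\xi_t\in\text{cell}\}$ of positive probability. Node $k$ has probability $P(k)$ and value $\xi'(k)=E[\xi_t\mid k]$. Rectangular grids with null boundaries are a special case.

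**Theorem 4**

A conditional mean tree is a lower bound for $\xi$ if and only if, for every $t$ and every node $k$ in period $t$, both
$$P(k\mid F_{t-1})\quad\text{and}\quad E[\xi_t1_k\mid F_{t-1}]$$
are almost surely constant on the parent of $k$. All conditional mean trees are lower bounds if and only if $\xi_t$ is independent of $F_{t-1}$ for every $t$.

*Proof*

Call the coupling that pairs $\omega$ with the nodes containing it the natural coupling. For this coupling, (1) says that $P(k\mid F_{t-1})$ is constant on the parent of $k$. Condition (6) says that $E[\xi_t1_k\mid F_{t-1}]=\xi'(k)P(k\mid F_{t-1})$. Together these are equivalent to the stated condition. For the first assertion, it remains to show that every coupling satisfying (6) is the natural one.

Suppose inductively that the period $t-1$ node of $\omega'$ almost surely contains $\omega$, and fix such a node $j$. For a region $B$ arising in the splitting process at $j$, let $U_B=j\cap\{\xi_t\in B\}$. Let $U'_B$ be the event that $\omega'$ passes through a child of $j$ whose cell lies in $B$. We claim that $U_B=U'_B$ almost surely. This holds for $B=R^d$.

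Suppose it holds for $B$, and let an affine function $l$ split $B$ into $B_+$ and $B_-$ according to its sign. By (6) and the definition of the node values,
$$E[l(\xi_t)1_{U'_{B_+}}]=E[l(\xi'_t)1_{U'_{B_+}}]=E[l(\xi_t)1_{U_{B_+}}].$$
Both events lie in $U_B$, up to null sets. The variable $l(\xi_t)(1_{U_{B_+}}-1_{U'_{B_+}})$ is therefore almost surely nonnegative, and positive where the events differ. It has mean zero, so the events agree. The claim follows for $B_+$ and $B_-$, and hence for all cells. This completes the induction.

Serial independence clearly implies the stated condition. Conversely, use no splits before period $t$ and one split in period $t$. The condition then says that $\{l(\xi_t)>0\}$ is independent of $F_{t-1}$ whenever $P(l(\xi_t)=0)=0$. In each direction, this excludes only countably many hyperplanes. By the Cramér–Wold theorem, conditioning on an event of $F_{t-1}$ does not change the law of $\xi_t$. □

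Summing over $k$ shows that, if $E[\xi_t\mid F_{t-1}]$ is not almost surely finite-valued for some $t$, then no conditional mean tree is a lower bound, however fine it is. Other trees may still be lower bounds.

**Theorem 5**

Some scenario tree is a lower bound for $\xi$ if and only if $P$ is a finite mixture of laws under each of which $E[\xi_t\mid F_{t-1}]$ is constant for every $t$.

*Proof*

Given such a mixture, form a tree that branches only in period 1. It has one scenario for each component, and the data of that scenario are the constant conditional means. Drawing a component and then drawing $\omega$ from it gives a causal coupling satisfying (6).

Conversely, take a causal coupling satisfying (6) and a scenario $s$ of the tree. Let $g=1_{\{\omega'=s\}}$ and $g_t=E[g\mid F'_t]$. Applying (1) in periods $t+1,\dots,T$ gives $E[Ug]=E[Ug_t]$ for every integrable $F_t$-measurable $U$. For bounded $F_{t-1}$-measurable $u$, it follows that
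$$E[u(\xi_t-\xi'_t(s))g]=E[u(\xi_t-\xi'_t(s))g_t]=E[u(\xi_t-\xi'_t)g_t]=0.$$
The conditional laws of $\omega$ given $\omega'=s$ are thus the required components. □

As an example, let $\xi_1$ and $\epsilon$ be independent and uniform on $[-1,1]$ and $[-3,3]$, and let $\xi_2=\xi_1/2+\epsilon$. Consider minimizing $-Ex_2$ subject to $x_0=1$, $x_1=\xi_1x_0$ and $x_2=\xi_2x_1$. The optimal value is $-1/6$. Splitting $\xi_1$ at zero gives the scenarios $\pm(1/2,1/4)$ and the value $-1/8$, which is not a lower bound.

On the other hand, the two densities $(1\pm\xi_1)(1+(\pm1-\xi_1)\epsilon/6)$ with respect to $P$ are nonnegative and average to one. Under them, $E\xi_1=\pm1/3$ and $E[\xi_2\mid\xi_1]=\pm1/2$. The two equally likely scenarios $\pm(1/3,1/2)$ therefore give a lower bound in every program.

## 5 A lower bounding approximation for dependent data

Theorem 5 reveals two obstructions. First, the conditional means of the data must be bounded, which excludes every Gaussian process with serial correlation. Second, the data cannot be too predictable. If $\xi_2=\xi_1$ is uniform on an interval, then $\xi_2$ would be constant under each component, so no finite mixture exists. We now show that boundedness, continuity and nondegeneracy suffice for a full refinement scheme.

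Let $P_t(\cdot\mid\omega^{t-1})$ be a version of the conditional law of $\omega_t$. Let $H_0$ be a point, and let $H_t$ consist of the histories with $\omega^{t-1}\in H_{t-1}$ and $\omega_t\in\operatorname{supp}P_t(\cdot\mid\omega^{t-1})$. We assume the following for every $t$.

- (A1) On $H_{t-1}$, the law $P_t$ has compact support and is weakly continuous in the history, and its support is continuous in the Hausdorff metric. The data $\xi_t$ are continuous on $H_t$.
- (A2) For every history in $H_{t-1}$, the conditional law of $\xi_t$ gives probability zero to each hyperplane.

The sets $H_t$ are then compact. The assumptions hold, for instance, if the $\omega_t$ are independent with compact supports and $\xi_t$ is a continuous function of $\omega^t$ with a density given each past.

We use nested distributions [17], with a metric that also controls supports. Let $N_T$ be a single point, with $\rho_T=0$. Give $Z_t=R^d\times N_t$ the metric $|\zeta-\tilde\zeta|+\rho_t(\nu,\tilde\nu)$. Let $N_{t-1}$ be the set of compactly supported probabilities on $Z_t$. The distance $\rho_{t-1}$ between two of them is the larger of their 1-Wasserstein distance and the Hausdorff distance between their supports.

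Call the point of $N_T$ both finite and regular. An element of $N_{t-1}$ is *finite* if its support is finite and has finite second components. The finite elements of $N_0$ are scenario trees. An element is *regular* if its first marginal gives no mass to hyperplanes and all second components in its support are regular.

Define $\mu_{t-1}(\omega^{t-1})$ recursively as the conditional law of $(\xi_t,\mu_t(\omega^t))$, starting from the point of $N_T$. Continuous maps on compact sets preserve both weak convergence and Hausdorff convergence of supports. By (A1) and backward induction, each $\mu_t$ is therefore a continuous map from $H_t$ to $N_t$. By (A2), $\mu^*=\mu_0$ is regular.

For a normalized program, put $V_T=0$ and
$$R_t(x,\zeta,\nu)=\min_{y\in X_t}\big\{f_t(y)+\psi_t(A_ty-C_t(\zeta)x-b_t)+V_t(y,\nu)\big\},$$
$$V_{t-1}(x,\mu)=\int R_t(x,\zeta,\nu)\,\mu(d\zeta,d\nu).$$
By induction, these functions are continuous and convex in $x$. The function $R_t$ is also convex in $\zeta$ and 1-Lipschitz on $Z_t$. The function $V_{t-1}$ is linear in $\mu$ and 1-Lipschitz for $\rho_{t-1}$. Dynamic programming gives $v(\xi)=\min_{X_0}\{f_0+V_0(\cdot,\mu^*)\}$, and likewise for trees.

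The construction surrounds means by small simplices, as in barycentric approximation [8] and dual quantization [16]. Here the simplices must be small enough that the result is still a lower bound.

**Lemma 4**

Let $m$ be a measure concentrated on a ball $B\subset R^d$, with finite mass $M>0$. Let $\bar m$ and $\Sigma$ be the mean and covariance of $m/M$, with $\Sigma$ nonsingular. Suppose that $\bar m=\sum_k\theta_ku_k$ is a convex combination and that
$$|(u_k-\bar m)^\top\Sigma^{-1}(\zeta-\bar m)|<1\qquad\text{for all }k\text{ and }\zeta\in B.\tag{8}$$
Then $\int\phi\,dm\ge M\sum_k\theta_k\phi(u_k)$ for every convex $\phi:R^d\to R$.

*Proof*

Let $m_k$ have density $1+(u_k-\bar m)^\top\Sigma^{-1}(\zeta-\bar m)$ with respect to $m$. It is nonnegative, with mass $M$ and mean $u_k$, and $\sum_k\theta_km_k=m$. Apply Jensen's inequality to each $m_k$. □

**Lemma 5**

Let $1\le t\le T$, let $\hat\mu\in N_{t-1}$ be regular, and let $\eta>0$. There are a finite set $S\subset Z_t$ with finite second components, a neighborhood $O$ of $\hat\mu$ in $N_{t-1}$, and a continuous map $Q$ from $O$ to the strictly positive probability vectors on $S$, such that

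(a) $\rho_{t-1}(Q(\hat\mu),\hat\mu)<\eta$;

(b) $V_{t-1}(x,Q(\mu))\le V_{t-1}(x,\mu)$ for all $\mu\in O$, all $x\in X_{t-1}$ and all normalized programs.

*Proof*

We use backward induction on $t$. Put $\eta'=\eta/5$.

*Step 1.* For every regular $\hat\nu\in N_t$, there are finite elements $\tau_1,\dots,\tau_n$ within $\eta'$ of $\hat\nu$ and continuous positive weights $p_i$ of sum one, defined near $\hat\nu$, such that
$$\sum_ip_i(\nu)V_t(y,\tau_i)\le V_t(y,\nu)\tag{9}$$
for all $y\in X_t$ and all normalized programs.

This is trivial if $t=T$. Otherwise, take the map $Q^+$ given by the induction hypothesis at $\hat\nu$ with tolerance $\eta'$, and write $\hat Q=Q^+(\hat\nu)$. Let $e_i$ be the point masses on its support. For small $\delta>0$, set
$$\tau_i=(1-\delta)\hat Q+\delta e_i,\qquad p_i(\nu)=\hat Q_i+\big(Q^+(\nu)_i-\hat Q_i\big)/\delta.$$
The weights are positive near $\hat\nu$, and $\sum_ip_i(\nu)\tau_i=Q^+(\nu)$. Linearity of $V_t$ gives (9).

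A minimum of a sum is at least the sum of the minima, so (9) implies
$$\sum_ip_i(\nu)R_t(x,\zeta,\tau_i)\le R_t(x,\zeta,\nu).\tag{10}$$

*Step 2.* Cover the compact support of $\hat\mu$ by finitely many open balls, with centers $z_j=(\zeta_j,\nu_j)$ in the support and radii $r_j\le\eta'$. Choose the radii so that step 1, applied at $\nu_j$, gives elements $\tau_{ji}$ and weights $p_{ji}$ defined within distance $2r_j$ of $\nu_j$.

Let $g_j(z)=\max\{0,r_j-\operatorname{dist}(z,z_j)\}$. For some $c>0$, the sum $\sum_jg_j$ is at least $2c$ on the support of $\hat\mu$. It is then at least $c$ on the support of every $\mu$ sufficiently near $\hat\mu$. Define
$$w_{ji}(\zeta,\nu)=\frac{g_j(\zeta,\nu)\,p_{ji}(\nu)}{\max\{c,\sum_lg_l(\zeta,\nu)\}},$$
extended by zero. These functions are bounded and continuous, and they sum to one on the support of every such $\mu$.

Let $m_{ji}(\mu)$ be the first marginal of the measure $w_{ji}\mu$. By (10),
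$$V_{t-1}(x,\mu)\ge\sum_{j,i}\int R_t(x,\zeta,\tau_{ji})\,m_{ji}(\mu)(d\zeta).\tag{11}$$

*Step 3.* The measure $m_{ji}(\mu)$ is concentrated on the closed ball of radius $\eta'$ about $\zeta_j$. Its moments are continuous in $\mu$. At $\hat\mu$, its mass is positive because $w_{ji}(z_j)>0$, and its covariance is nonsingular by regularity.

Choose a nondegenerate simplex with vertices $u_{jik}$ whose barycenter is the mean of $m_{ji}(\hat\mu)$. Make it so small that (8) holds on that ball and all vertices are within $\eta'$ of the mean. For $\mu$ near $\hat\mu$, inequality (8) persists, and the barycentric coordinates $\theta_{jik}(\mu)$ of the mean are positive and continuous.

Let $Q(\mu)$ put mass $M_{ji}(\mu)\theta_{jik}(\mu)$ at $(u_{jik},\tau_{ji})$, where $M_{ji}(\mu)$ is the mass of $m_{ji}(\mu)$. Lemma 4 and (11) give (b).

Each point $(u_{jik},\tau_{ji})$ is within $3\eta'$ of $z_j$, and thus within $4\eta'$ of every point of the $j$th ball. The measure $Q(\hat\mu)$ arises from $\hat\mu$ by moving mass from these balls to their associated points. Both the Wasserstein and the Hausdorff distance are therefore at most $4\eta'$, which gives (a). □

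Lemma 5 with $t=1$ already gives lower bounding trees of any prescribed accuracy for normalized programs. Because it holds on a whole neighborhood, which also contains finite trees, the approximations can be nested.

**Theorem 6**

Suppose that only the transition matrices are random and that (A1) and (A2) hold. Then there are scenario trees
$$\xi^1\preceq\xi^2\preceq\cdots\preceq\xi$$
with $D(\xi,\xi^k)\to0$. For every program (SP), the values $v(\xi^k)$ increase to $v(\xi)$.

*Proof*

Let $B_0$ be the closed ball of radius one about $\mu^*$ in $N_0$. Given a closed ball $B_{k-1}$ of positive radius about $\mu^*$, apply lemma 5 to obtain $S_k$, $O_k$ and $Q_k$, with $Q_k(\mu^*)$ in the interior of $B_{k-1}$. Among the strictly positive probability vectors on $S_k$, choose a compact neighborhood $\Lambda_k$ of $Q_k(\mu^*)$ contained in $B_{k-1}$. Then choose a closed ball $B_k\subset O_k$ about $\mu^*$, of positive radius at most $1/k$, with $Q_k(B_k)\subset\Lambda_k$.

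Each $Q_k$ maps $\Lambda_{k+1}$ continuously into $\Lambda_k$. An inverse limit of nonempty compact metric spaces is nonempty. Hence there are trees $\xi^k\in\Lambda_k$ with $\xi^k=Q_k(\xi^{k+1})$ for all $k$.

For every normalized program, lemma 5(b) gives $v(\xi^k)\le v(\xi^{k+1})$, and the Lipschitz property gives
$$|v(\xi^k)-v(\xi)|\le\rho_0(\xi^k,\mu^*)\to0.$$
Thus $v(\xi^k)\le v(\xi^{k+1})\le v(\xi)$. Theorem 2 gives the ordering, and theorem 1 gives $D(\xi,\xi^k)\to0$.

For a general program, intersect each $Y_t$ with the ball of large radius $M$ about the origin, and denote the resulting optimal value by $v_M$. The truncated program is a multiple of a normalized one. Therefore
$$\lim_kv(\xi^k)\ge\lim_kv_M(\xi^k)=v_M(\xi).$$

The policies for $\xi$ form a weakly compact convex subset of $L^2$. The truncated objectives are convex and continuous, hence weakly lower semicontinuous. By monotone convergence, they increase to the original objective as $M\to\infty$. On a compact set, the minima of an increasing sequence of lower semicontinuous functions converge to the minimum of their limit. Hence $v_M(\xi)\uparrow v(\xi)$, and the result follows. □

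No constraint qualification or complete recourse is needed in theorem 6, and the same trees serve all programs. By theorem 3 and corollary 1, the cuts found on each tree carry over to the next, with weights obtained from the linear system (1), (6).

## 6 Conclusion

This paper characterized the approximations that bound all multistage convex programs of the form (SP). Every such bound comes from averaging policies along a causal coupling, and the least defect of a coupling is the exact worst-case error in normalized programs. For random transition matrices, serial independence is necessary if conditional means are to work for all partitions. It is not necessary for the refinement scheme itself, which extends to bounded data with continuous, nondegenerate conditional laws.

Two limitations remain. The necessity statements concern all programs at once, so a particular model, or a class with few state variables, may admit further bounds. Also, the nested sequence in theorem 6 is obtained by compactness. A practical method would require an explicit rule for building small trees that satisfy (1) and (6).
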